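# The Complete Hierarchy of Calibration for Nominal Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resin, Yang and Gneiting (2026) arrange thirteen notions of calibration for an outcome with $k$ classes in a hierarchy, leaving four implications as conjectures. We settle the conjectures and, for every $k$, determine exactly which sets of notions a forecast can satisfy. There are 10 such sets for $k=2$, 127 for $k=3$, and 295 for each $k\ge4$, of which 235 are attained by forecasts with finitely many values. In particular, full probabilistic calibration implies marginal calibration, whereas the conjectured implications from conditional exceedance probability calibration to threshold calibration hold if, and only if, $k\le3$. We also find the least number of class orderings that certify each notion of full calibration. For probabilistic calibration it is $(k-2)2^{k-2}+1$, where the previous bound was $k!/2$.

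## 1 Introduction

A probabilistic classifier is auto-calibrated if its prediction is the conditional law of the class given that prediction. This is hard to verify beyond two classes, so weaker notions are used, such as class-wise calibration (Zadrozny and Elkan, 2002), confidence calibration (Guo et al., 2017), and class-wise confidence calibration (Gupta and Ramdas, 2022). For real-valued outcomes, Gneiting and Resin (2023) compare probabilistic calibration (PC), conditional exceedance probability calibration (CC), and threshold calibration (TC).

Resin, Yang and Gneiting (2026), henceforth RYG, transfer the latter notions to nominal outcomes by imposing them for all orderings of the classes (full), for some ordering (partial), or on average. Their Figure 4 displays the pairwise implications among the resulting thirteen notions, up to four conjectures. In the acronyms of Section 2, these conjectures resolve as follows.

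| Conjecture | Answer |
|---|---|
| fPC ⇒ MC | true for all $k$ |
| fCC ⇒ fTC | true if, and only if, $k\le3$ |
| pCC ⇒ pTC | true if, and only if, $k\le3$ |
| CwC ⇒ aPC | true if, and only if, $k=2$ |

The failure of the last conjecture is already implicit in the third row of Table 4 of RYG.

Our main result goes beyond pairwise implications. Calibration checks are used in combination, so one needs to know what several notions imply jointly. Theorem 2.2 answers this for every combination of the thirteen notions and every $k$. It also identifies the combinations that cannot be realized by finite tables, on which the constructions of RYG rely.

Section 2 states the classification and proves the implications. Section 3 shows that there are no others, and determines how many orderings need to be checked. Section 4 concludes. Technical proofs are in Appendix A, and Appendix B verifies the table of examples.

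## 2 Notions of calibration and their implications

### 2.1 A complete hierarchy

Let $\mathbb Q$ be the joint law of a random probability vector $f$ and an outcome $Y\in[k]=\{1,\dots,k\}$, where $k\ge2$. For a vector $p$, write $p(S)=\sum_{i\in S}p_i$. Let $\hat y$ be the set of classes that maximize $f_i$.

An ordering $\pi=(\pi_1,\dots,\pi_k)$ has initial segments $S_j=\{\pi_1,\dots,\pi_j\}$ and reversal $\pi^*$. We write $\mathrm{id}=(1,\dots,k)$. With $U$ standard uniform and independent of $(f,Y)$, the probability integral transform (PIT) and the lower quantile under $\pi$ are
$$Z_\pi=f(S_{j-1})+Uf_{\pi_j}\ \text{ on }\{Y=\pi_j\},\qquad q_\pi(\alpha)=\min\{j:f(S_j)\ge\alpha\}.$$

**Definition 2.1** (following RYG). The forecast satisfies

- *auto-calibration* (AC) if $\mathbb Q(Y=i\mid f)=f_i$ for all $i$;
- *class-wise calibration* (CwC) if $\mathbb Q(Y=i\mid f_i)=f_i$ for all $i$;
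- *marginal calibration* (MC) if $\mathbb Q(Y=i)=\mathbb Ef_i$ for all $i$;
- *confidence calibration* (CoC) if $\mathbb Q(Y\in\hat y\mid f(\hat y))=f(\hat y)$;
- *class-wise confidence calibration* (CwCoC) if $\mathbb Q(Y\in\hat y\mid\hat y,f(\hat y))=f(\hat y)$;
- *modal calibration* (ModC) if $\arg\max_i\mathbb Q(Y=i\mid\hat y)=\hat y$;
- $\mathrm{PC}_\pi$ if $Z_\pi$ is standard uniform;
- $\mathrm{CC}_\pi$ if $\mathbb Q(Z_\pi\le\alpha\mid q_\pi(\alpha))=\alpha$ for all $\alpha\in(0,1)$;
- $\mathrm{TC}_\pi$ if $\mathbb Q(Y\in S_j\mid f(S_j))=f(S_j)$ for all $j$.

For $\mathrm{NC}\in\{\mathrm{PC},\mathrm{CC},\mathrm{TC}\}$, the *full* notion fNC requires $\mathrm{NC}_\pi$ for all $\pi$, and the *partial* notion pNC requires it for some $\pi$. *Average probabilistic calibration* (aPC) requires the average of the $k!$ laws of $Z_\pi$ to be uniform.

The notion fTC is the exact form of the subset calibration of Gopalan, Hu and Rothblum (2024).

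The *profile* of $(f,Y)$ is the set of notions that it satisfies among AC, CwC, MC, CoC, CwCoC, ModC, aPC, and the six full and partial notions. Consider the following groups of rules, the first of which is due to RYG.

1. AC implies every notion; fNC ⇒ pNC; fCC ⇒ fPC ⇒ aPC; pCC ⇒ pPC; fTC ⇒ CwC ⇒ MC; pTC ⇒ MC; CwCoC ⇒ CoC.
2. fPC ⇒ MC; fCC ⇒ CwC.
3. fCC ⇒ fTC; pCC ⇒ pTC.
4. CwC ⇒ fTC; fPC ∧ CwC ⇒ fCC; pPC ∧ CwC ⇒ pCC; fPC ∧ pTC ⇒ pCC.
5. pPC ⇒ AC; pTC ⇒ AC; aPC ⇔ CoC; CwCoC ∧ MC ⇒ AC; CwCoC ∧ ModC ⇒ AC.

**Theorem 2.2.** *In each setting below, a set of notions is a profile if, and only if, it is closed under the stated rules.*

| Setting | Rules | Number of profiles |
|---|---|---|
| any fixed $k\ge4$ | 1–2 | 295 |
| any fixed $k\ge4$, $f$ with countably many values | 1–3 | 235 |
| $k=3$ | 1–4 | 127 |
| $k=2$ | 1–5 | 10 |

*In the last three settings, every profile is attained with finitely many forecast values.*

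Thus, for $k\ge4$, a conjunction of notions implies another notion only if one of its members does.

$$\begin{array}{ccccccc}
\mathrm{pCC}&\leftarrow&\mathrm{fCC}&&\mathrm{fTC}&&\\
\downarrow&&\downarrow&\searrow&\downarrow&\searrow&\\
\mathrm{pPC}&\leftarrow&\mathrm{fPC}&&\mathrm{CwC}&&\mathrm{pTC}\\
&&\downarrow&\searrow&\downarrow&\swarrow&\\
&&\mathrm{aPC}&&\mathrm{MC}&&
\end{array}\qquad
\begin{array}{c}\mathrm{CwCoC}\\ \downarrow\\ \mathrm{CoC}\end{array}\qquad \mathrm{ModC}$$

*Figure 1: The hierarchy for $k\ge4$. All notions shown are implied by AC.*

### 2.2 Residual measures

The *residual measure* $\mu=(\mu_1,\dots,\mu_k)$ on the probability simplex is defined by
$$\mu_i(C)=\mathbb E[(\mathbb 1(Y=i)-f_i)\mathbb 1(f\in C)].$$
Its components sum to zero. AC means that $\mu=0$, and MC means that each $\mu_i$ has total mass zero.

We identify an ordering with the path $\emptyset=S_0,S_1,\dots,S_k=[k]$ in the directed graph of subsets of $[k]$. For $i\notin S$, the edge $e=(S,i)$ has tail $S$, head $S\cup\{i\}$, and label $i$. It is *inner* if neither endpoint is $\emptyset$ or $[k]$. Its mirror image is $e^*=((S\cup\{i\})^c,i)\ne e$. Note that $e$ lies on $\pi$ exactly when $e^*$ lies on $\pi^*$.

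Let $n^S$ denote the image of a signed measure $n$ under $p\mapsto p(S)$, and let $\Delta_i$ be the set of probability vectors with unique mode $i$. With $\mathrm{Unif}[a,a]=\delta_a$, define signed measures on $[0,1]$ by
$$\tau_S=\sum_{i\in S}\mu_i^S,\qquad \eta_{(S,i)}=\int\mathrm{Unif}[p(S),p(S)+p_i]\,d\mu_i(p),\qquad\gamma_i=(\mathbb 1_{\Delta_i}\mu_i)^{\{i\}}.$$
We abbreviate $\tau_i=\tau_{\{i\}}$. A star on a measure denotes reflection by $x\mapsto1-x$. Then $\tau_\emptyset=\tau_{[k]}=0$ and
$$\tau_{S^c}=-\tau_S^*,\qquad\eta_{e^*}=\eta_e^*,\qquad\eta_{(\emptyset,i)}=\int\mathrm{Unif}[0,x]\,d\tau_i(x).\tag{1}$$
CwC means that all $\tau_i$ vanish. If the mode is almost surely unique, CwCoC means that all $\gamma_i$ vanish, and CoC means that their sum vanishes.

**Proposition 2.3.** *Let $\pi$ be an ordering.*

*(a) $\mathrm{TC}_\pi$ holds if, and only if, $\tau_S=0$ for all vertices $S$ of $\pi$.*

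*(b) The law of $Z_\pi$ is $\mathrm{Unif}[0,1]+\sum_{e\in\pi}\eta_e$.*

*(c) $\mathrm{CC}_\pi$ holds if, and only if, every edge $(S,i)$ of $\pi$ satisfies*
$$\eta_{(S,i)}=\tau_{S\cup\{i\}}-\tau_S.\tag{2}$$

The proof is in Appendix A. By (1), equation (2) holds at $e$ exactly when it holds at $e^*$. Likewise, each $\mathrm{NC}_\pi$ is equivalent to $\mathrm{NC}_{\pi^*}$, which is Proposition 3.11 of RYG.

### 2.3 Implications

**Proposition 2.4.**

*(a) fPC implies MC.*

*(b) $\mathrm{CC}_\pi$ implies $\tau_{\pi_1}=\tau_{\pi_k}=0$. Hence fCC implies CwC.*

*(c) If $f$ has countably many values, $\mathrm{CC}_\pi$ implies $\mathrm{TC}_\pi$.*

*(d) If $k\le3$, then $\mathrm{CC}_\pi\Leftrightarrow\mathrm{PC}_\pi\wedge\mathrm{TC}_\pi$, and $\mathrm{CwC}\Leftrightarrow\mathrm{fTC}$.*

*Proof.* (a) Let $\pi$ begin with class $i$, and obtain $\pi'$ by moving $i$ to the end. Using the same $U$ for both,
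$$Z_{\pi'}-Z_\pi=\mathbb 1(Y=i)-f_i.$$
Under fPC, the left side has mean zero.

(b) Let $i=\pi_1$, and let $m_r$ be the $r$th moment of $\tau_i$. Equations (1) and (2) give $m_r/(r+1)=m_r$, so $m_r=0$ for $r\ge1$. Thus $\tau_i$ is concentrated at zero. Its mass there is $\mathbb Q(Y=i,f_i=0)\le\mathbb Q(Z_\pi=0)=0$. Reversal gives the claim for $\pi_k$.

(c) Summing (2) along the first $j$ edges gives
$$\tau_{S_j}(C)=\mathbb Q(Z_\pi\in C,Y\in S_j)-\mathbb E\,\mathrm{Leb}(C\cap[0,f(S_j)]).$$
This measure is absolutely continuous, since $Z_\pi$ is uniform. It is also concentrated on a countable set, so it vanishes.

(d) Every nonempty proper initial segment is $\{\pi_1\}$ or $\{\pi_k\}^c$. This gives the second equivalence and, with (b), the forward direction of the first. Conversely, under $\mathrm{TC}_\pi$, all $\tau_S$ along $\pi$ vanish, and by (1) so do the first and last $\eta_e$. At most one edge remains, and $\mathrm{PC}_\pi$ forces its $\eta_e$ to vanish. Hence (2) holds. ∎

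Part (c) parallels Theorem 2.16(b) of Gneiting and Resin (2023), which concerns countably many continuous, strictly increasing distribution functions. Proposition 2.4 establishes rules 2–4 in their respective settings.

### 2.4 Binary outcomes

*Proof of Theorem 2.2 for $k=2$.* Here AC and each $\mathrm{TC}_\pi$ say that $\tau_1=0$. Theorem 2.11 of Gneiting and Ranjan (2013) states that, for a binary outcome, uniformity of the randomized PIT is equivalent to AC. Thus pPC implies AC.

Apply the same theorem after swapping the labels according to an independent fair coin. It shows that aPC is equivalent to $\tau_1+\tau_2=0$. The measure $\tau_1+\tau_2=\tau_1-\tau_1^*$ is antisymmetric, so it vanishes exactly when it vanishes on $(1/2,1]$, which is CoC.

CwCoC says that $\tau_1$ is concentrated at $1/2$. Either MC or ModC forces this remaining mass to be zero. This proves the rules in group 5.

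The closed sets are therefore the set of all notions, the set $\{\mathrm{CwCoC},\mathrm{CoC},\mathrm{aPC}\}$, and the eight unions of $\{\mathrm{CoC},\mathrm{aPC}\}$, $\{\mathrm{ModC}\}$, and $\{\mathrm{MC}\}$. The first is attained under AC, and the second by $f=(1/2,1/2)$ and $Y=1$.

For the others, let $f_1$ be uniform on $\{1/5,2/5,1/2,3/5,4/5\}$. Let $\mathbb Q(Y=1\mid f)-f_1$ take the respective values $\varepsilon(1,b,c,b',1)$, with $\varepsilon>0$ small. Then CwCoC fails, while CoC, ModC, and MC are equivalent to $b=b'$, $c=0$, and $2+b+b'+c=0$, respectively. All eight combinations of these conditions occur. ∎

The second profile shows that the equivalence of CwCoC and AC in Figure 3 of RYG requires the absence of ties.

## 3 Realizing all profiles

Throughout this section, $k\ge3$.

### 3.1 Building blocks

Call a nonzero vector $\mu$ of finite signed measures *admissible* if $\sum_i\mu_i=0$ and $\mu$ is concentrated on a compact set of probability vectors with positive entries and a unique mode. Given such a $\mu$, let $f$ have law $\nu\propto\sum_i|\mu_i|$, and put
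$$\mathbb Q(Y=i\mid f)=f_i+\varepsilon\,\frac{d\mu_i}{d\nu}(f).\tag{3}$$
The densities are bounded. For small $\varepsilon>0$, (3) is therefore a probability vector with the same unique mode as $f$. We call a pair with this property *mode-preserving*. Such pairs, and their mixtures, satisfy ModC. The pair (3) has residual measure $\varepsilon\mu$, so it suffices to construct admissible measures.

The following result allows us to disturb one edge or one vertex at a time. Its proof is in Appendix A.

**Proposition 3.1.** *There are nonzero signed measures $\kappa$ and $\lambda$ on $[2/5,1/2)$, and admissible measures satisfying MC, with the following properties. Each of the admissible measures is supported in a single region $\Delta_l$.*

*(a) For each edge $e$, there are $B_e$ and $B'_e$ with finite, disjoint supports. Both have $\eta_e=\lambda$, $\eta_{e^*}=\lambda^*$, and all other $\eta$ equal to zero. If $e$ is inner, all their $\tau_S$ vanish.*

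*(b) For $e=(\emptyset,i)$, both have $\tau_i(dx)=-x\,\kappa(dx)$ and $\tau_S=0$ for $S\notin\{\{i\},\{i\}^c\}$. Moreover, $B'_e$ is supported in $\Delta_i$, and $B_e$ in some other region.*

*(c) For $2\le|S|\le k-2$, there are $V_S$ with $\tau_S=\lambda$ and a finitely supported $V'_S$ with $\tau_S=\kappa$. For both, all $\eta_e$ vanish, and $\tau_A=0$ for $A\notin\{S,S^c\}$.*

Let $\chi_\pi$ be the indicator vector of the edges of $\pi$. For real coefficients $c=(c_e)$, the measure $\sum_ec_eB_e$ has
$$\eta_e=c_e\lambda+c_{e^*}\lambda^*,\qquad\sum_{e\in\pi}\eta_e=\langle c,\chi_\pi\rangle\lambda+\langle c,\chi_{\pi^*}\rangle\lambda^*.\tag{4}$$
Here $\lambda$ and $\lambda^*$ are linearly independent. We will use the combinations
$$W_S=\sum_{e\text{ with head }S}B_e-\sum_{e\text{ with tail }S}B_e,\qquad X_i=B'_{(\emptyset,i)}-B_{(\emptyset,i)}.$$

### 3.2 Examples

The blocks cannot violate MC or ModC, so we need three further examples. They extend to larger $k$ by appending classes that have forecast probability zero and never occur. This preserves their properties: each $\mathrm{NC}_\pi$ reduces to the condition for the induced ordering of the original classes, and all induced orderings arise equally often.

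**Example 3.2** (RYG, Example 3.4). Let $k=3$, and let $g$ denote the conditional law of $Y$ given $f$. Take six equally likely cases, namely the cyclic shifts of

| $f$ | $g-f$ |
|---|---|
| $(3,1,1)/5$ | $(0,1,-1)/10$ |
| $(2,2,1)/5$ | $(2,-2,0)/10$ |

The masses of $\tau_1$ at $3/5,2/5,1/5$ are proportional to $0$, $2-2$, and $-1+1+0$, so $\tau_1=0$. In units of $1/5$, the density of $\eta_{(\{1\},2)}$ is proportional to
$$\mathbb 1_{(3,4)}-\mathbb 1_{(1,2)}-\mathbb 1_{(2,4)}+\mathbb 1_{(1,3)}=0\quad\text{a.e.}$$
By cyclic symmetry and (1), all $\tau_S$ and $\eta_e$ vanish. Thus fCC and fTC hold. CwCoC holds because $g(\hat y)=f(\hat y)$, while ModC fails on $\{\hat y=\{1,2\}\}$.

For the next two examples, let $\bar\mu$ arise from $\mu$ by reversing the class labels. The average of $\sum_{e\in\pi}\eta_e$ over $\pi$ is unaffected by relabeling, so $\mu-\bar\mu$ satisfies aPC. It also inherits each of CwCoC, $\mathrm{PC}_{\mathrm{id}}$, and $\mathrm{CC}_{\mathrm{id}}$ from $\mu$.

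**Example 3.3.** Let $k=3$ and $\mu=(0,m,-m)$, where
$$m=2\delta_{(7,1,2)/10}+3\delta_{(8,1,1)/10}-4\delta_{(7,2,1)/10}.$$
The measure $\sum_{e\in\mathrm{id}}\eta_e$ has constant density on each of $(0.7,0.8)$, $(0.8,0.9)$, and $(0.9,1)$, and vanishes elsewhere. Its masses on these intervals are
$$(2,-1,-1)+(0,3,-3)+(-2,-2,4)=0.$$
The mode is always class 1, and $\mu_1=0$. Hence $\mu-\bar\mu$ satisfies $\mathrm{PC}_{\mathrm{id}}$, aPC, and CwCoC. Its total mass is $(1,0,-1)$, so MC fails.

**Example 3.4.** Let $k=4$, and use the coordinates $a=p_1$, $b=p_1+p_2$, $c=1-p_4$. Let $\Psi$ be a probability measure with a smooth density $\psi$ supported in $[0.7,0.8]$.

For distinct nodes $z_1,z_2$ outside this interval, let $\ell_1,\ell_2$ be the affine functions with $\ell_r(z_s)=\mathbb 1(r=s)$. Consider the signed measure
$$\sum_{r=1}^2(z_r-b)(\ell_r\psi)'(b)\,\delta_{z_r}(dz)\,db.\tag{5}$$
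Since $\ell_1+\ell_2=1$ and $z_1\ell_1(b)+z_2\ell_2(b)=b$, its $b$-marginal has density $(b\psi)'-b\psi'=\psi$. For $\Phi\in C^1$, it integrates $(\Phi(z)-\Phi(b))/(z-b)$ to
$$\sum_r\int(\Phi(z_r)-\Phi(b))(\ell_r\psi)'(b)\,db=\int\Phi'\,d\Psi.$$
Thus mixing the uniform laws between $z$ and $b$ according to (5) also gives $\Psi$.

Let $m_L(da,db)$ be (5) with nodes $0.6$ and $0.65$, and let $m_R(db,dc)$ be (5) with nodes $0.85$ and $0.9$. The measure
$$m=m_L\otimes\delta_{0.9}+\delta_{0.6}\otimes m_R-\delta_{0.6}\otimes\Psi\otimes\delta_{0.9}$$
has $(a,b)$-marginal $m_L$ and $(b,c)$-marginal $m_R$.

Put $\mu=(0,m,-m,0)$. Along id, the edge measures $\eta_e$ are $0,\Psi,-\Psi,0$, and the vertex measures $\tau_S$ are $0,0,\Psi,0,0$. Hence (2) holds. The mode is always class 1, and $\mu_1=0$. So $\mu-\bar\mu$ satisfies $\mathrm{CC}_{\mathrm{id}}$, aPC, and CwCoC. Its total mass is $(0,2,-2,0)$, so MC fails.

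### 3.3 Completeness of the hierarchy

Table 1 is verified in Appendix B.

*Table 1: Separating examples. In addition to the listed properties, all rows except 2 are mode-preserving, and all rows except 3 and 4 satisfy CwCoC. All rows except 11–13 have finite support.*

| Row | $k$ | Example | Fails | Holds |
|---|---|---|---|---|
| 1 | $\ge3$ | $B'_e-B_e$, $e$ inner | AC | fCC, fTC |
| 2 | $\ge3$ | Example 3.2 | ModC | fCC, fTC |
| 3 | $\ge3$ | $X_1$ | CoC | fCC, fTC |
| 4 | $\ge3$ | $X_1-X_2$ | CwCoC | fCC, fTC, CoC |
| 5 | $\ge3$ | $W_{\{2\}}$ | CwC | fPC, $\mathrm{CC_{id}}$, $\mathrm{TC_{id}}$ |
| 6 | $\ge3$ | $B_{(\{2\},1)}$ | aPC | fTC, $\mathrm{CC_{id}}$ |
| 7 | $\ge3$ | $B_{(\{2\},1)}-B_{(\{2\},3)}$ | fPC | fTC, $\mathrm{CC_{id}}$, aPC |
| 8 | $\ge3$ | $\sum_{i<j}(B_{(\{i\},j)}-B_{(\{j\},i)})$ | pPC | fTC, aPC |
| 9 | $\ge4$ | $W_{\{1,3\}}$ | fCC | fPC, fTC, $\mathrm{CC_{id}}$ |
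| 10 | $\ge4$ | $\sum_{i<j}W_{\{i,j\}}$ | pCC | fPC, fTC |
| 11 | $\ge4$ | $W_{\{1,3\}}+V_{\{1,3\}}$ | fTC | fCC, $\mathrm{TC_{id}}$ |
| 12 | $\ge4$ | $\sum_{i<j}(W_{\{i,j\}}+V_{\{i,j\}})$ | pTC | fCC |
| 13 | $\ge4$ | Example 3.4 | MC | $\mathrm{CC_{id}}$, aPC |
| 14 | $\ge4$ | $V'_{\{1,3\}}$ | fTC | fPC, CwC, $\mathrm{CC_{id}}$, $\mathrm{TC_{id}}$ |
| 15 | $\ge4$ | $\sum_{i<j}V'_{\{i,j\}}$ | pTC | fPC, CwC |
| 16 | $\ge3$ | Example 3.3 | MC | $\mathrm{PC_{id}}$, aPC |
| 17 | $3$ | $W_{\{1\}}+W_{\{2\}}+W_{\{3\}}$ | pTC | fPC |

*Proof of Theorem 2.2 for $k\ge3$.* Profiles are closed by Proposition 2.4. Conversely, let $\mathcal N$ be closed. We may assume $\mathrm{AC}\notin\mathcal N$.

Each of AC, MC, CwC, CoC, CwCoC, aPC, and the conditions $\mathrm{NC}_\pi$ says that a linear function of $\mu$ vanishes. Given finitely many joint laws, the mixing weights for which such a condition holds lie in a proper linear subspace, unless all the laws satisfy it. Choose positive weights outside these finitely many proper subspaces. The resulting *generic mixture* satisfies each condition exactly when all its components do.

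A mixture of rows of Table 1 satisfies ModC exactly when row 2 is absent. Indeed, the other rows are mode-preserving and give no mass to $\{\hat y=\{1,2\}\}$.

*Case $k\ge4$.* Rows 1–13 contain, for each notion N, an example that fails N and satisfies every notion that does not imply N under rules 1–2. Each partial notion so retained is witnessed by id.

Take a generic mixture of the rows for all $\mathrm N\notin\mathcal N$. It fails each such N. As $\mathcal N$ is closed, none of its members implies such an N. Every member therefore holds in all components, with a common witness in the partial case, and so it holds in the mixture.

For rules 1–3, replace rows 11–13 by rows 14–16. The same argument gives a forecast with finitely many values.

*Case $k=3$.* Rows 1–8, 16, and 17 play the same role for the ten notions other than fTC, fCC, and pCC. Here we use that CwC implies pTC when $k=3$. We obtain a mixture that agrees with $\mathcal N$ on these ten notions.

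Under rules 1–4, fTC is equivalent to CwC, and fCC to fPC ∧ CwC, so there is agreement on these two notions as well. Since id is a common witness, Proposition 2.4(d) shows that the mixture satisfies pCC exactly when $\mathcal N$ contains pPC and pTC.

The only remaining possibility is that $\mathcal N$ contains pPC and pTC but not pCC. By the rules in group 4, it then contains neither fPC nor CwC. Replace $W_{\{2\}}$ by $W_{\{1\}}$ in the mixture. All other components satisfy fTC, so $\mathrm{TC}_\pi$ now holds exactly for $(2,1,3)$ and its reversal. Row 7 is present and violates $\mathrm{PC}_\pi$ for these two orderings. Hence pCC fails, and the other notions are unchanged.

*Counting.* Outside AC, the notions CwCoC, CoC, and ModC contribute an independent factor of six. Under the rules in group 1, the five notions fCC, pCC, fPC, pPC, and aPC have nine closed subsets. The following table gives the number of ways to extend each by a subset of $\{\mathrm{fTC},\mathrm{pTC},\mathrm{CwC},\mathrm{MC}\}$.

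| Type of subset | Subsets | Rules 1–2 | Rules 1–3 | Rules 1–4 |
|---|---|---|---|---|
| no pPC | 2 | 6 | 6 | 4 |
| pPC, neither pCC nor fPC | 2 | 6 | 6 | 3 |
| pCC, no fPC | 2 | 6 | 3 | 2 |
| fPC, no pCC | 1 | 5 | 5 | 1 |
| fPC and pCC, no fCC | 1 | 5 | 3 | 1 |
| fCC | 1 | 3 | 1 | 1 |

The weighted totals are 49, 39, and 21. Multiplying by six and adding the profile of AC gives 295, 235, and 127. ∎

### 3.4 The number of orderings needed for full calibration

Call a set $\Pi$ of orderings *sufficient* for NC if every forecast that satisfies $\mathrm{NC}_\pi$ for all $\pi\in\Pi$ satisfies fNC. RYG note that $k!/2$ orderings suffice, by reversal.

**Theorem 3.5.** *Let $k\ge3$ and $m=\lfloor k/2\rfloor$. The least sizes of sufficient sets for PC, CC, and TC are*
$$(k-2)2^{k-2}+1,\qquad\frac k2\binom{k-1}{m},\qquad\left\lceil\frac12\binom km\right\rceil,$$
*respectively. They are the same if only forecasts with finitely many values are considered.*

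For ten classes, these numbers are 2049, 630, and 126, compared with $10!/2=1{,}814{,}400$.

The proof is in Appendix A. It treats orderings as flows in the graph of subsets, a device from random utility theory (Fiorini, 2004). The dimension $(k-2)2^{k-1}+2$ of their span is known there (Chambers and Turansick, 2025). What we need in addition is a basis closed under reversal and, for the lower bound, Proposition 3.1.

## 4 Discussion

For the thirteen notions considered, the hierarchy is the same for all $k\ge4$, and no conjunction of notions then implies a notion that none of its members implies. Implications that need two premises occur only for two or three classes.

Sixty of the 295 profiles require uncountably many forecast values. They include all counterexamples to fCC ⇒ fTC and pCC ⇒ pTC, so no search among finite tables could have refuted these conjectures. Read as a forecast for an ordered outcome, Example 3.4 also violates both conjectured arrows in Figure 2(a) of RYG.

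Our results concern exact calibration. They do not determine how well a minimal sufficient set of orderings controls approximate calibration under the remaining orderings.

## Appendix A: Deferred proofs

### A.1 Proof of Proposition 2.3

Part (a) restates the definition. Write $Z=Z_\pi$ and $P=f(S_j)$, and let $\omega_j$ be the sum of $\eta_e$ over the first $j$ edges of $\pi$. Then
$$\omega_j(C)=\mathbb Q(Z\in C,Y\in S_j)-\mathbb E\,\mathrm{Leb}(C\cap[0,P]).$$
Taking $j=k$ gives (b).

We have $Z\le P$ if $Y\in S_j$, and $Z\ge P$ otherwise. Therefore, for $\alpha\in[0,1]$,
$$(\omega_j-\tau_{S_j})([0,\alpha])=\mathbb Q(Z\le\alpha<P)-\alpha\,\mathbb Q(P>\alpha),\tag{6}$$
$$(\omega_j-\tau_{S_j})([0,\alpha))=\mathbb Q(Z<\alpha\le P)-\alpha\,\mathbb Q(P\ge\alpha).\tag{7}$$
Since $\{q_\pi(\alpha)\le j\}=\{P\ge\alpha\}$, the condition $\mathrm{CC}_\pi$ is equivalent to
$$\mathbb Q(Z\le\alpha\le P)=\alpha\,\mathbb Q(P\ge\alpha)\quad\text{for all }j\text{ and all }\alpha\in(0,1).\tag{8}$$

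If (8) holds, (6) vanishes at every $\alpha\in(0,1)$ that is not an atom of $P$. It vanishes on $[0,1)$ by right-continuity, and trivially at $\alpha=1$. Thus $\omega_j=\tau_{S_j}$ for all $j$, which is equivalent to (2) along $\pi$.

Conversely, suppose $\omega_j=\tau_{S_j}$ for all $j$. The case $j=k$ shows that $Z$ is uniform, hence atomless, and (7) gives (8). ∎

### A.2 Proof of Proposition 3.1

We work with compactly supported finite signed measures on the hyperplane $\{p:p([k])=1\}$. Let $\mathbf 1_i$ be the $i$th unit vector. For a vector $v$ with zero sum, let $T_v$ translate a measure by $v$, and put $D_v=T_v-I$. These operators commute. We use the same notation for measures on the line.

Call $n$ *$A$-null* if $(qn)^A=0$ for every polynomial $q$ of degree at most two. This property is preserved by translations. Moreover, $D_aD_bD_cn$ is $A$-null whenever $a(A)=b(A)=c(A)=0$. Indeed, each of these differences, applied to a test function $q(p)\varphi(p(A))$, lowers the degree of $q$ and leaves $\varphi$ unchanged.

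Products of differences with vanishing projections are the switching components of discrete tomography (Hajdu and Tijdeman, 2001). We need a variant that keeps prescribed moments in one direction. Put $N=3(2^k-2)$ and $M=3N$.

**Lemma A.1.** *Let $s\in S$, $t\notin S$, $w=\mathbf 1_s-\mathbf 1_t$, and $h>0$. There is a finite linear combination $H$ of translations, by vectors of maximum norm at most $Mh$, such that for every $n_0$:*

- *$Hn_0$ is $A$-null for all $A\notin\{S,S^c\}$;*
- *$Hn_0-D_{hw}^Mn_0$ is $S$-null.*

*Proof.* If $A\notin\{S,S^c\}$, one of $A$ and $A^c$ meets both $S$ and $S^c$. Hence there is a difference $v_A$ of two unit vectors with $v_A(A)=0$ and $v_A(S)=1$. Put
$$G=\prod_{A\notin\{S,S^c\}}D_{hv_A}^3,\qquad H=D_{hw}^{3N}-(D_{hw}^N-G)^3.$$
Expanding the cube shows that $H$ is a multiple of $G$, which gives the first claim.

Let $J$ be the ideal generated by the $D_a$ with $a(S)=0$ in the algebra spanned by translations. Since $D_{hv_A}-D_{hw}=T_{hw}D_{h(v_A-w)}\in J$, we have $D_{hw}^N-G\in J$. Thus $H-D_{hw}^M\in J^3$, which gives the second claim.

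Finally, $H$ is a linear combination of products of $M$ differences with steps of norm $h$. This gives the bound on the translations. ∎

**Base points and grid.** For an edge $e=(S,i)$, let $A_e=S$ if $S\ne\emptyset$, and $A_e=\{i\}$ otherwise. Choose two distinct probability vectors $p$ with positive entries, a unique mode, and $p(A_e)=2/5$. This is possible because the slice $p(A_e)=2/5$ has positive dimension and is not contained in a hyperplane $p_l=p_{l'}$.

For $e=(\emptyset,i)$, choose one point with mode $i$, by sharing the mass $3/5$ equally among the other classes. Choose the other with a different mode, by giving some other class mass $1/2$.

For each $S$ with $2\le|S|\le k-2$, also choose one such base point with $p(S)=2/5$.

Let $L=M+1+k2^{k+1}M$. Fix $h>0$ with $Lh<1/10$ so small that the closed maximum-norm ball of radius $(L+M+2)h$ around each base point consists of positive vectors in a single $\Delta_l$. We also require the two balls for each edge to be disjoint. All blocks below are supported in these balls.

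Let $\mathcal X=\{2/5+rh:0\le r\le L\}$. A signed measure on $\mathcal X$ that annihilates the polynomials of degree less than $d$ has the form $D_h^d\sigma$ with $\sigma$ on $\mathcal X$, because its generating polynomial is divisible by $(z-1)^d$.

**Choice of $\kappa$ and $\lambda$.** Fix $e=(S,i)$ and one of its base points $p^0$, and put $A=A_e$. Choose $w=\mathbf 1_s-\mathbf 1_t$ with $s\in A$ and $t\notin A$.

- If $e$ is inner, choose $j\notin S\cup\{i\}$ and put $a=\mathbf 1_j-\mathbf 1_i$.
- Otherwise, choose distinct $j,j'\ne i$ and put $a=\mathbf 1_j-\mathbf 1_{j'}$.

In both cases $a(A)=0$. For $x\in\mathcal X$, let
$$y=p^0+(x-2/5)w,\qquad y'=y+ha,\qquad n_x=\frac{y_i\delta_{y'}-y'_i\delta_y}{y_iy'_j-y'_iy_j}.$$
The denominator is $h(y_i+y_j)$ or $hy_i$, hence positive. The measure $n_x$ is concentrated on $\{p(A)=x\}$ and satisfies
$$\int p_i\,dn_x=0,\qquad\int p_j\,dn_x=1.\tag{9}$$

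Write $n_x=r(x)\delta_{y'}-\tilde r(x)\delta_y$. We seek a signed measure $\kappa$ on $\mathcal X$ that annihilates the polynomials of degree at most $M$, such that $r\kappa$ and $\tilde r\kappa$ annihilate those of degree less than $M$, for every edge and both of its base points. There are $k2^{k-1}$ edges, so these are $L$ homogeneous linear equations in $L+1$ unknowns. Fix a nonzero solution $\kappa$.

Let $\lambda$ have density $u\mapsto\kappa([0,u])$. It is nonzero and supported in $[2/5,1/2)$. Writing $\kappa=D_h^{M+1}\sigma$, we have
$$\lambda=-D_h^M\big(\sigma*\mathrm{Leb}|_{[0,h]}\big).\tag{10}$$

**Edge blocks.** By the conditions on $r\kappa$ and $\tilde r\kappa$, we can write $\int n_x\,d\kappa(x)=D_{hw}^Mn_0$, with $n_0$ supported on the points $y$ and $y'$. Apply Lemma A.1 to the set $A$, and put
$$n=Hn_0,\qquad\mu_i=p_ip_j\,n,\qquad\mu_j=-\mu_i,\qquad\mu_l=0\ \ (l\ne i,j).\tag{11}$$
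Since $n$ is $[k]$-null, MC holds.

Let $\rho_{R,l}=(\mu_l/p_l)^R$ for $R\subseteq[k]$. By its definition, $\eta_{(R,l)}$ has density
$$u\longmapsto(\rho_{R,l}-\rho_{R\cup\{l\},l})([0,u]).\tag{12}$$
The lemma and (9) give $\rho_{A,i}=\kappa$ and $\rho_{A^c,i}=\kappa^*$, while all other $\rho_{R,l}$ vanish. The only edges with label $i$ that meet $A$ or $A^c$ are $e$ and $e^*$, respectively. Hence all other $\eta$ vanish. Also $\eta_e=\lambda$ if $S\ne\emptyset$, and $\eta_e=-\lambda$ if $S=\emptyset$. In the latter case, replace $\mu$ by $-\mu$. Then $\eta_{e^*}=\lambda^*$ by (1).

The lemma also gives $\tau_R=0$ for $R\notin\{A,A^c\}$. If $e$ is inner, then $i,j\notin A$, so $\tau_A=\tau_{A^c}=0$. If $S=\emptyset$, then after the change of sign $\tau_i=x\rho_{\{i\},i}=-x\kappa$. The two base points yield $B_e$ and $B'_e$. This proves (a) and (b).

**Vertex blocks.** Let $2\le|S|\le k-2$. Choose distinct $i,i'\in S$ and distinct $j,j'\notin S$. Define $w$ and $y$ as above with $A=S$ and the base point of $S$, now for all $x\in[2/5,2/5+Lh]$. Put
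$$n_x=h^{-2}D_{h(\mathbf 1_i-\mathbf 1_{i'})}D_{h(\mathbf 1_j-\mathbf 1_{j'})}\delta_y.$$
This measure is concentrated on $\{p(S)=x\}$ and integrates $p_i$, $p_j$, and $p_ip_j$ to $0$, $0$, and $1$.

Let $\theta\in\{\kappa,\lambda\}$. By the choice of $\kappa$ and (10), $\int n_x\,d\theta(x)$ has the form $D_{hw}^Mn_0$, with $n_0$ finitely supported if $\theta=\kappa$. Define $\mu$ by (11). By the lemma, all $\rho_{R,l}$ vanish, and so do all $\eta_e$ by (12). Moreover, $\tau_S=\theta$, $\tau_R=0$ for $R\notin\{S,S^c\}$, and MC holds. This proves (c). ∎

### A.3 Proof of Theorem 3.5

**Probabilistic calibration.** Let $\mathcal F$ be the space of real functions on the edges whose inflow equals their outflow at every vertex other than $\emptyset$ and $[k]$. It contains all $\chi_\pi$. As the graph is connected, these equations are independent, and
$$\dim\mathcal F=k2^{k-1}-2^k+2.$$

We construct $\Pi$ so that the $2|\Pi|$ vectors $\chi_\pi,\chi_{\pi^*}$, $\pi\in\Pi$, form a basis of $\mathcal F$. Let $\Gamma$ be the union of the corresponding paths. We maintain two properties: the vectors are linearly independent, and
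$$2|\Pi|=\#\text{edges}(\Gamma)-\#\text{vertices}(\Gamma)+2.$$
Both hold for $\Pi=\{\mathrm{id}\}$.

If $\Gamma$ is not the whole graph, choose a missing edge whose tail is in $\Gamma$. Continue upward until a vertex of $\Gamma$ is first reached. This gives a path $\omega$ with $r\ge1$ new edges and $r-1$ new vertices. The same is true of its mirror image $\omega^*$.

The two paths share no new vertex, since a chain cannot contain a nonempty proper set and its complement. They share no edge, since $e$ and $e^*$ are distinct and have the same label. Extend $\omega$ within $\Gamma$ to an ordering $\pi$, and add $\pi$ to $\Pi$. Both properties persist.

When $\Gamma$ is the whole graph, we have a basis and $|\Pi|=(k-2)2^{k-2}+1$. This set is sufficient, because $\sum_{e\in\pi}\eta_e$ is linear in $\chi_\pi$.

If $\Pi$ is any smaller set, some $\chi_\sigma$ lies outside the span of $\{\chi_\pi,\chi_{\pi^*}:\pi\in\Pi\}$. Choose $c$ orthogonal to this span with $\langle c,\chi_\sigma\rangle\ne0$. By (4), $\sum_ec_eB_e$ satisfies $\mathrm{PC}_\pi$ on $\Pi$ and fails $\mathrm{PC}_\sigma$.

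**Lower bounds for CC and TC.** There are $k\binom{k-1}m$ edges with a tail of size $m$, and all are inner. If one of them, $e$, lies on no ordering in $\Pi$ and on no reversal, then $B_e$ satisfies $\mathrm{CC}_\pi$ on $\Pi$ but fails fCC.

Likewise, suppose an $m$-set $S$ lies on none of these paths. Then $V'_S$ satisfies $\mathrm{TC}_\pi$ on $\Pi$ but fails fTC. For $k=3$ and $S=\{i\}$, use $B_{(\emptyset,i)}$ instead.

An ordering and its reversal cover two such edges and two $m$-sets, which gives both bounds. All the examples used for lower bounds have finite support.

**Upper bounds for CC and TC.** By Proposition 2.3, it suffices to cover all edges (for CC) or all vertices (for TC) up to mirror image.

Call a path from $\emptyset$ to an $m$-set a *stem*. Two stems with disjoint ends can be joined: list the labels of the first, then the remaining class if $k$ is odd, then the labels of the second in reverse. The resulting ordering begins with the first stem, and its reversal begins with the second.

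Send $d$ units of flow from $\emptyset$ to each $m$-set, spread uniformly over all stems. For $d=1$, each vertex of size $j\le m$ carries $\binom km/\binom kj\ge1$. For $d=k-m$, each edge with a tail of size $j<m$ carries $\binom{k-1}m/\binom{k-1}j\ge1$.

A feasible flow problem with integer demands and integer lower bounds on edges or vertices has an integer solution. Decomposing it into paths gives a family with $d$ stems ending at each $m$-set. For $d=1$ the family covers all vertices of size at most $m$, and for $d=k-m$ it covers all edges with tails of size less than $m$.

If $k$ is even, join the stems ending at $S$ to those ending at $S^c$ in pairs. This gives the required covers with $\frac d2\binom km$ orderings, as claimed.

If $k$ is odd, consider the graph on the $m$-sets in which disjoint sets are adjacent. It is connected, vertex-transitive, and regular of degree $k-m$.

For CC, take $d=k-m$ and join one pair of stems for each adjacent pair of sets, using every stem once. This also covers all edges with tails of size $m$ up to mirror image, and uses $\frac k2\binom{k-1}m$ orderings.

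For TC, take $d=1$. A finite connected vertex-transitive graph has a matching that misses at most one vertex (Godsil and Royle, 2001, Theorem 3.5.1). Join stems along such a matching, and extend any remaining stem arbitrarily. This uses $\lceil\frac12\binom km\rceil$ orderings. ∎

## Appendix B: Verification of Table 1

Rows 2, 13, and 16 were treated in Section 3.2. For the others, we use Propositions 2.3 and 3.1.

A block supported in $\Delta_l$ has $\gamma_l=\tau_l$ and no other nonzero $\gamma_i$. Among the blocks in the table, only $B'_{(\emptyset,i)}$ therefore contributes to any $\gamma$. This gives CwCoC outside rows 3 and 4.

*Rows 1, 3, and 4.* All $\eta_e$ and $\tau_S$ cancel, so fCC and fTC hold. Row 1 is nonzero because the supports are disjoint. The measure $X_i$ has $\gamma_i=-x\kappa\ne0$ and $\gamma_l=0$ for $l\ne i$. Thus $X_1$ fails CoC, while $X_1-X_2$ satisfies CoC and fails CwCoC.

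*Rows 6–8.* Only inner edges are used, so fTC holds. In rows 6 and 7, these edges lie on neither id nor its reversal, so $\mathrm{CC_{id}}$ holds.

Every edge $(\{i\},j)$ lies on the same number of orderings. By (4), aPC therefore holds in rows 7 and 8, whereas the average PIT error in row 6 is a positive multiple of $\lambda+\lambda^*$. Finally, $\langle c,\chi_\pi\rangle=1$ in row 7 if $\pi$ begins with $(2,1)$, and $\langle c,\chi_\pi\rangle=\pm1$ for every $\pi$ in row 8.

*Rows 5, 9, 10, and 17.* A path that enters a nonempty proper set $S$ also leaves it, so $W_S$ satisfies fPC by (4).

For $W_{\{i\}}$, the nonzero $\tau$ are exactly those at $\{i\}$ and its complement, and the nonzero $\eta$ lie on edges that meet these vertices. Thus $\mathrm{CC}_\pi$ and $\mathrm{TC}_\pi$ hold if $i$ is neither first nor last, and $\mathrm{TC}_\pi$ fails otherwise. This gives row 5. In row 17, all three $\tau_i$ are nonzero, so pTC fails.

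In rows 9 and 10 only inner edges are used, so all $\tau$ vanish. Then $\mathrm{CC}_\pi$ requires every $\eta_e$ on $\pi$ to vanish. In row 9, this holds exactly when $\pi$ avoids $\{1,3\}$ and its complement, as id does. In row 10, the second edge of every ordering has $c_e=1$, so its $\eta_e$ is nonzero.

*Rows 11 and 12.* The measure $W_S+V_S$ has $\tau_S=\lambda$, $\tau_{S^c}=-\lambda^*$, and no other nonzero $\tau$. By (4), $\eta_e$ equals $\lambda$ on edges entering $S$ and $-\lambda$ on edges leaving it. It equals $-\lambda^*$ on edges entering $S^c$, equals $\lambda^*$ on edges leaving $S^c$, and vanishes elsewhere. Hence (2) holds on every edge, which is fCC.

Row 11 fails fTC but satisfies $\mathrm{TC_{id}}$. In row 12, every two-element set has $\tau_S=\lambda$ if $k>4$, and $\tau_S=\lambda-\lambda^*$ if $k=4$. Thus pTC fails.

*Rows 14 and 15.* All $\eta_e$ and all $\tau_i$ vanish, so fPC and CwC hold. In row 14, $\tau_{\{1,3\}}\ne0$, but all $\tau_S$ along id vanish. In row 15, every two-element set has $\tau_S=\kappa$ if $k>4$, and $\tau_S=\kappa-\kappa^*$ if $k=4$. Thus pTC fails. ∎
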